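# Optimal constants in the Frobenius error of low-rank approximation with a non-centered Gaussian sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diouane, Gürol, Scotto di Perrotolo and Vasseur bounded the error of projecting a matrix onto the range of a Gaussian sketch with general mean and covariance. We determine how far the dependence on the mean can be improved. We assume a target rank $k$, a sketch with $p\ge k+2$ columns, and a covariance whose compression to the dominant subspace is non-singular. First, we show that their centered bound on the mean squared Frobenius error holds for every mean, once a multiple of the squared norm of a residual part of the mean is added. Second, we find the smallest admissible multiple in closed form, with matching examples, whether this residual is measured in the spectral or the Frobenius norm. Third, we treat the randomized SVD with any fixed matrix $H$ added to the standard Gaussian test matrix. Its expected squared error factor is at most $1+\frac{k}{p-k-1}(1+\|H\|_2^2/p)$, and neither coefficient can be lowered. The main tool is a right inverse of a non-centered Gaussian matrix whose expectation is zero.

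## 1. Introduction

Many randomized algorithms approximate $A\in\mathbb R^{n\times m}$ by $\pi(Z)A$, where $\pi(Z)$ is the orthogonal projector onto the range of a random sketch $Z\in\mathbb R^{n\times p}$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. For $1\le k\le\operatorname{rank}A$, split the SVD as
$$A=A_k+\underline A_k,\qquad A_k=U_k\Sigma_kV_k^T,$$
and complete $U_k$ to an orthogonal matrix $[U_k\ \ \underline U_k]$. Following [4], we study
$$\mathcal E(Z)=\mathbb E\big[\|(I-\pi(Z))A\|_F^2-\|(I-\pi(Z))\underline A_k\|_F^2\big]=\mathbb E\|(I-\pi(Z))A_k\|_F^2 .$$
This quantity dominates the excess error $\mathbb E\|(I-\pi(Z))A\|_F^2-\|\underline A_k\|_F^2$.

Let $Z$ have mean $\widehat Z$ and independent Gaussian columns with common covariance $C$. **Throughout, $d=p-k\ge2$ and $C_k=U_k^TCU_k$ is non-singular.** Define
$$L=\underline U_k^TCU_kC_k^{-1},\qquad \Gamma=\underline U_k^TC\underline U_k-LC_kL^T,\qquad \tau=\operatorname{tr}\Gamma .$$
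Let $w_1\ge\dots\ge w_k>0$ be the eigenvalues of $\Sigma_kC_k^{-1}\Sigma_k$, and put $s_j=w_1+\dots+w_j$, with $s_0=0$.

For $\widehat Z=0$, it is shown in [4, Section 3.2.2] that
$$\mathcal E(Z)\le a_k:=\|L\Sigma_k\|_F^2+\frac{\tau s_k}{d-1}.\tag{1.1}$$
For a general mean, [4] bounds the expected difference of the unsquared norms, which is at most $\mathcal E(Z)^{1/2}$. The bound is $\sqrt{a_k}$, or an alternative based on sines of canonical angles, plus
$$\frac{e\sqrt r}{r-p}\,\frac{\|\widehat Z\|_2}{\sqrt{\lambda_r}}\,\|A_k\|_F .\tag{1.2}$$
Here $r>p$ is the rank of $C$ and $\lambda_r$ is its smallest positive eigenvalue.

#### Related research

For $Z=AG$ with $G$ standard Gaussian, Halko, Martinsson and Tropp [6, Theorem 10.5] obtained the squared error factor $1+k/(p-k-1)$. Witten and Candès [13] identified the worst inputs in the spectral norm by sending the dominant singular values to infinity. Epperly and Webber [5] used that device to find the exact Frobenius factor for each rank of $A$. Our lower bounds also start from this limit.

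General covariances are treated in [1, 9, 12], for centered sketches. Smoothed analysis bounds the norm of the inverse or pseudoinverse of a shifted Gaussian matrix uniformly in the shift [3, 10]. From it we borrow the habit of conditioning on all rows but one. We know of no earlier determination of the optimal constants for a non-centered sketch.

#### Motivations

The mean is introduced in [4] to carry prior information, such as Ritz vectors from an earlier computation. One would like to know how much harm it can do when that information is wrong. The term (1.2) does not settle this. It charges for the useful part of the mean, grows with $\|A_k\|_F$, and diverges as $\lambda_r\to0$.

#### Contributions

We show that only the *residual mean*
$$\widehat R=(\underline U_k^T-LU_k^T)\widehat Z$$
needs to be charged. Theorem 3.5 proves the following bounds.

| Covariance | Bound on $\mathcal E(Z)$ | Constant |
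|---|---|---|
| any $L$ | $a_k+\alpha\Vert\widehat R\Vert_2^2$ | $\alpha=\dfrac{s_k}{d-1}$ |
| any $L$ | $a_k+\beta\Vert\widehat R\Vert_F^2$ | $\beta=\max\Big\{\dfrac{s_k}{d^2},\ \dfrac{w_1}{d^2-1}+\dfrac{s_k-w_1}{d(d+1)}\Big\}$ |
| $L=0$ | $a_k+\gamma\Vert\widehat R\Vert_F^2$ | $\gamma=\dfrac1{d-1}\max\limits_{1\le j\le k}\dfrac{s_j}{d+j}$ |

Theorem 3.6 shows that each constant is the smallest possible, for every $A$ with $n\ge k+p$ and every $C_k$. This holds for all $k$ and $p\ge k+2$, including minimal oversampling. Corollary 4.1 gives the resulting sharp bound for the randomized SVD with a shifted test matrix. A simpler bound for the spectral error, whose mean term is optimal when $w_1=w_k$ and $n\ge k+p$, is given in Proposition 3.8.

Two natural approaches cannot give the Frobenius constants. The usual structural bound, built on the Moore–Penrose inverse, can lose a factor of order $p$. Replacing $Z$ by a centered sketch with the same $\mathbb E[ZZ^T]$ can underestimate the error by a factor approaching $p/(p-k+1)$.

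#### Structure of the manuscript

Section 2 collects known facts. Section 3 proves the upper bounds and constructs the extremal examples. Section 4 concerns the randomized SVD, Section 5 gives three illustrations, and Section 6 concludes.

## 2. Preliminaries

**Notation.** We write $Z\sim\mathcal N(\widehat Z,C)$ for the law described above. The symbol $\preceq$ is the positive semidefinite order, $^\dagger$ is the Moore–Penrose inverse, and $e_i$ is a coordinate vector.

**Chi-square moments.** Let $u\sim\chi^2_a$ and $\rho\sim\chi^2_d$ be independent, with $S=u+\rho$ and $b=a+d>2$. The ratio $u/S$ has a beta law and is independent of $S$. Hence
$$\mathbb E\frac1S=\frac1{b-2},\quad \mathbb E\frac\rho S=\frac db,\quad \mathbb E\frac{(u,\rho)}{S^2}=\frac{(a,d)}{b(b-2)},\quad \mathbb E\frac{(u\rho,\rho^2)}{S^2}=\frac{(ad,\,d(d+2))}{b(b+2)}.\tag{2.1}$$

**Poisson representation.** Let $y\sim\mathcal N(\mu,1)$, and let $J$ be Poisson with mean $\mu^2/2$. For $\phi\ge0$ such that the left sides converge absolutely,
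$$\begin{aligned}\mathbb E\,\phi(y^2)&=\mathbb E\,\phi(\chi^2_{2J+1}),\\ \mu\,\mathbb E[y\,\phi(y^2)]&=\mathbb E[2J\,\phi(\chi^2_{2J+1})],\\ \mu^2\,\mathbb E\,\phi(y^2)&=\mathbb E[2J\,\phi(\chi^2_{2J-1})].\end{aligned}\tag{2.2}$$
In the last two lines, the term $J=0$ is zero. These identities follow by expanding $e^{\mu y}$ in the density of $y$. They are familiar from the risk computation of James and Stein [7].

**Blaschke–Petkantschin formula** [11, Theorem 7.2.1]. There is a constant $c_{k,p}$ such that, for measurable $f\ge0$,
$$\int_{\mathbb R^{k\times p}}f(\Omega)\,d\Omega=c_{k,p}\int\!\!\int_{\mathbb R^{k\times k}}f(TQ^T)\,|\det T|^{p-k}\,dT\,d\mathcal Q.\tag{2.3}$$
The outer integral is over $k$-dimensional subspaces $\mathcal Q\subset\mathbb R^p$ with the invariant measure. The columns of $Q$ form any orthonormal basis of $\mathcal Q$.

**Spectral norm estimates.** These are used only for the spectral error. For a standard Gaussian $G$ and fixed $B_1,B_2$, [6, Proposition 10.1] gives
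$$\mathbb E\|B_1GB_2\|_2\le\|B_1\|_2\|B_2\|_F+\|B_1\|_F\|B_2\|_2.\tag{2.4}$$
If $G$ is $k\times p$ and $M$ is fixed, the smallest singular value of $M+G$ is stochastically at least that of $G$; see [8, 14]. Thus
$$\mathbb E\|(M+G)^\dagger\|_2\le g_{k,p}:=\mathbb E\|G^\dagger\|_2.\tag{2.5}$$
For $k\ge2$, one has $g_{k,p}\le e\sqrt p/d$ [6, Proposition 10.2].

## 3. Optimal error bounds for a non-centered sketch

### 3.1. Deterministic analysis

Bounding a projection error by a trial solution is standard; see, e.g., [2]. We keep the freedom to choose that solution. The best choice becomes exact in the limit used in [5, 13].

**Lemma 3.1.** *Let $Z_1\in\mathbb R^{k\times p}$ have full row rank, let $Z_2\in\mathbb R^{(n-k)\times p}$, and put $Z_\varepsilon=U_kZ_1+\varepsilon\underline U_kZ_2$. For every $b\in\mathbb R^k$,*
$$\varepsilon^{-2}\|(I-\pi(Z_\varepsilon))U_kb\|^2\ \uparrow\ \min_{Z_1x=b}\|Z_2x\|^2\qquad\text{as }\varepsilon\downarrow0 .$$

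*Proof.* The left side equals
$$\min_x\ \varepsilon^{-2}\|b-Z_1x\|^2+\|Z_2x\|^2 .$$
It is therefore monotone in $\varepsilon$ and bounded by the right side. For any $x$, the vector $x'=x+Z_1^\dagger(b-Z_1x)$ satisfies $Z_1x'=b$. By the Cauchy–Schwarz inequality,
$$\|Z_2x'\|^2\le\big(1+\varepsilon^2\|Z_2Z_1^\dagger\|_2^2\big)\big(\varepsilon^{-2}\|b-Z_1x\|^2+\|Z_2x\|^2\big).$$
This proves the convergence. ∎

### 3.2. Stochastic analysis

Take an SVD $C_k^{-1/2}\Sigma_k=O_1D^{1/2}O_2^T$, where $D=\operatorname{diag}(w_1,\dots,w_k)$. Set
$$\Omega=O_1^TC_k^{-1/2}U_k^TZ,\qquad R=(\underline U_k^T-LU_k^T)Z,\qquad F=LC_k^{1/2}O_1=[f_1,\dots,f_k].$$
Then $\Omega\sim\mathcal N(M,I_k)$ for some $M\in\mathbb R^{k\times p}$, and $R\sim\mathcal N(\widehat R,\Gamma)$. The two matrices are jointly Gaussian and uncorrelated, hence independent. Moreover,
$$Z=U_kC_k^{1/2}O_1\Omega+\underline U_k(F\Omega+R),\tag{3.1}$$
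$$\|L\Sigma_k\|_F^2=\sum_iw_i\|f_i\|^2,\qquad \mathbb E[R^TR]=\tau I_p+\widehat R^T\widehat R.\tag{3.2}$$

Apply Lemma 3.1 with $\varepsilon=1$ to the vectors $b=\Sigma_kO_2e_i=\sqrt{w_i}\,C_k^{1/2}O_1e_i$, and sum over $i$. This gives
$$\mathcal E(Z)\le\Phi:=\sum_{i=1}^kw_i\,\mathbb E\min_{\Omega x=e_i}\|f_i+Rx\|^2.\tag{3.3}$$

Conversely, once $A$ and $C_k$ are fixed, any data $(M,F,\widehat R,\Gamma)$ define a Gaussian sketch through (3.1). Let $Z_\varepsilon$ have the data $(M,\varepsilon F,\varepsilon\widehat R,\varepsilon^2\Gamma)$. By Lemma 3.1 and monotone convergence,
$$\varepsilon^{-2}\mathcal E(Z_\varepsilon)\to\Phi\qquad(\varepsilon\downarrow0).\tag{3.4}$$
The problem is thus to find good right inverses of $\Omega$, uniformly in $M$.

#### 3.2.1. Preparatory lemmas

In this subsection $\Omega\sim\mathcal N(M,I_k)$ is $k\times(k+d)$ and $M$ is arbitrary. Let $P=I-\Omega^\dagger\Omega$ be the projector onto $\ker\Omega$, and let $z_i=\Omega^\dagger e_i$.

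Fix $i$, and let $\mathbb E_i$ denote expectation conditional on all rows except the $i$th. The kernel $K_i$ of those rows has dimension $d+1$ almost surely. It contains $\ker\Omega$ and every solution of $\Omega x=e_i$.

Choose an orthonormal basis of $K_i$ in which the projection of the $i$th row is
$$\omega=(y,g),\qquad y\sim\mathcal N(\mu,1),\quad g\sim\mathcal N(0,I_d),$$
with $y$ and $g$ independent. Put $\rho=\|g\|^2$, $S=y^2+\rho$ and $\nu=d+1+2J$, with $J$ as in (2.2). On $K_i$ we have $z_i=\omega/S$ and $P=I-\omega\omega^T/S$.

The conditional moment matrices below are invariant under orthogonal transformations of $g$. They therefore have the form $\operatorname{diag}(u,vI_d)$, which we abbreviate as $[u;v]$. From (2.1) and (2.2),
$$\mathbb E_iP=\mathbb E_i\frac{[\,d\,;\,\nu-1\,]}{\nu},\qquad \mathbb E_i[z_iz_i^T]=\mathbb E_i\frac{[\,1+2J\,;\,1\,]}{\nu(\nu-2)}.\tag{3.5}$$
In particular, $\mathbb E\|z_i\|^2\le1/(d-1)$, with equality if $M=0$.

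The pseudoinverse has a nonzero mean in general, which creates a cross term between $f_i$ and $\widehat R$ in (3.3). The first lemma removes it.

**Lemma 3.2** (A centered right inverse). *The matrix*
$$X=\Omega^\dagger-\tfrac1d\,PM^T$$
*satisfies $\Omega X=I_k$ and $\mathbb EX=0$. Its columns $x_i$ satisfy*
$$\mathbb E[x_ix_i^T]=\frac1{d^2}\,\mathbb EP+\frac1d\,\mathbb E[z_iz_i^T],\tag{3.6}$$
$$\mathbb E_i[x_ix_i^T]\preceq\frac{P_i}{d^2-1},\tag{3.7}$$
*where $P_i$ is the orthogonal projector onto $K_i$.*

*Proof.* Since $\Omega P=0$, we have $\Omega X=I_k$. In the chosen basis of $K_i$,
$$x_i=\frac1S\Big(y-\frac{\mu\rho}d,\ \Big(1+\frac{\mu y}d\Big)g\Big).$$
The last $d$ coordinates have mean zero by symmetry, and so does the first if $\mu=0$. For $\mu\ne0$, (2.1) and (2.2) give
$$\mu\,\mathbb E_i\frac yS=\mathbb E_i\frac{2J}{\nu-2}=\frac{\mu^2}d\,\mathbb E_i\frac\rho S .$$
Hence $\mathbb E_ix_i=0$.

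The same formulas give the second moment of the first coordinate:
$$\mathbb E_i\frac{(y-\mu\rho/d)^2}{S^2}=\mathbb E_i\frac{(1+2J)-4J+2J(d+2)/d}{\nu(\nu-2)}=\mathbb E_i\frac{d^2+4Jd}{d^2\nu(\nu-2)}.$$
For each other coordinate they give
$$\frac1d\,\mathbb E_i\frac{\rho(1+\mu y/d)^2}{S^2}=\mathbb E_i\frac{d^2+4Jd+2J(2J-1)}{d^2\nu(\nu-2)}.$$

The two final numerators equal $d(\nu-2)+d(1+2J)$ and $(\nu-1)(\nu-2)+d$, respectively. Comparing with (3.5) proves (3.6).

Both numerators are at most $(d+2J)^2$, and $\nu(\nu-2)=(d+2J)^2-1$. Since $t\mapsto t/(t-1)$ decreases for $t>1$, both fractions are at most $1/(d^2-1)$. This proves (3.7). ∎

The next lemma controls the pseudoinverse by the projector onto the row space.

**Lemma 3.3.** *For every $M$,*
$$\sum_i\mathbb E[z_iz_i^T]=\mathbb E[\Omega^\dagger(\Omega^\dagger)^T]\preceq\frac{I-\mathbb EP}{d-1}.$$

*Proof.* Fix $v\in\mathbb R^p$ and condition on the row space of $\Omega$. Choose an orthonormal basis $Q$ of it such that $Q^Tv$ is a multiple of $e_1$, and write $\Omega=TQ^T$. By (2.3), the conditional density of $T$ is proportional to
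$$|\det T|^d\exp\big(-\|T-MQ\|_F^2/2\big).$$

Let $s$ be the distance from the first column of $T$ to the span of the others. The first row of $T^{-1}$ has norm $1/s$, and $\Omega^\dagger=QT^{-1}$. Therefore
$$\|v^T\Omega^\dagger\|^2=\frac{v^T(I-P)v}{s^2}.$$

Condition also on the other columns of $T$. Then $|\det T|$ is proportional to $s$. Hence $s$ has density proportional to $s^de^{-s^2/2}\cosh(cs)$ on $(0,\infty)$, for some $c\in\mathbb R$. This is the density of $\chi_{d+1}$ reweighted by a nondecreasing function. Such a reweighting cannot increase the mean of the decreasing function $s^{-2}$, so that mean is at most $1/(d-1)$. Taking expectations finishes the proof. ∎

A single column can instead be controlled by the projector onto the kernel. The two projectors sum to the identity, so adding the estimates eliminates the unknown matrix $\mathbb EP$.

**Lemma 3.4.** *Let $B\succeq0$ be fixed and put $h_i=\mathbb E\min_{\Omega x=e_i}x^TBx$. For every $M$ and every $i$,*
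$$d\,h_i+\sum_{j=1}^kh_j\le\frac{\operatorname{tr}B}{d-1}.$$

*Proof.* Choosing $x=z_j$ and using Lemma 3.3 gives
$$\sum_jh_j\le\frac{\operatorname{tr}B-\operatorname{tr}(B\,\mathbb EP)}{d-1}.$$
It therefore suffices to construct a solution of $\Omega x=e_i$, possibly using extra randomness, with
$$\mathbb E_i[xx^T]\preceq\frac{\mathbb E_iP}{d(d-1)}.\tag{3.8}$$

By (2.2), on an enlarged probability space we can write $y^2=\zeta+\xi$. Here, given $J$, the variables $\zeta\sim\chi_1^2$ and $\xi\sim\chi^2_{2J}$ are independent, and $g$ is independent of $(y,J,\zeta,\xi)$. Take
$$x=\frac{(\zeta/y,\ g)}{\zeta+\rho}\in K_i .$$
Then $\omega^Tx=1$, so $\Omega x=e_i$.

Given $J$, each of the last $d$ coordinates has second moment
$$\frac1{d^2-1}\le\frac{\nu-1}{\nu\,d(d-1)}.$$
Since $\zeta/(\zeta+\xi)\le(\zeta+\rho)/S$, the square of the first coordinate is at most $\frac{\zeta}{\zeta+\rho}\cdot\frac1S$. These two factors are independent given $J$. The second moment of that coordinate is thus at most
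$$\frac1{(d+1)(\nu-2)}\le\frac1{\nu(d-1)}.$$
Both displayed inequalities hold because $\nu\ge d+1$. Together with (3.5), they prove (3.8). ∎

#### 3.2.2. Error bounds in expectation

**Theorem 3.5** (Upper bounds in Frobenius norm). *Let $Z\sim\mathcal N(\widehat Z,C)$, with $d=p-k\ge2$ and $C_k$ non-singular. With $\alpha,\beta,\gamma$ as in Section 1:*

1. $\mathcal E(Z)\le a_k+\alpha\|\widehat R\|_2^2$;
2. $\mathcal E(Z)\le a_k+\beta\|\widehat R\|_F^2$;
3. *if $L=0$, then* $\mathcal E(Z)\le a_k+\gamma\|\widehat R\|_F^2$.

*Proof.* Insert the columns $x_i$ of Lemma 3.2 in (3.3). They are centered and independent of $R$, so the cross terms vanish. Since $P_i$ has rank $d+1$, (3.7) gives $\mathbb E\|x_i\|^2\le1/(d-1)$. By (3.2),
$$\mathcal E(Z)\le a_k+\operatorname{tr}\big(\widehat R^T\widehat R\ \mathbb E[XDX^T]\big).\tag{3.9}$$

*Part 1.* Use (3.7) in (3.9), together with $\operatorname{tr}(\widehat R^T\widehat RP_i)\le(d+1)\|\widehat R\|_2^2$.

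*Part 2.* It suffices to show that $\mathbb E[XDX^T]\preceq\beta I$. For any diagonal $D'\succeq0$, (3.6) and Lemma 3.3 give
$$\mathbb E[XD'X^T]\preceq\frac{\operatorname{tr}D'}{d^2}\,\mathbb EP+\frac{\|D'\|_2}{d(d-1)}\,(I-\mathbb EP).$$
Consequently,
$$\mathbb E[XD'X^T]\preceq\frac{\operatorname{tr}D'}{d^2}\,I\qquad\text{if }\ d\|D'\|_2\le(d-1)\operatorname{tr}D'.\tag{3.10}$$
If $dw_1\le(d-1)s_k$, take $D'=D$.

Otherwise put $u=s_k-w_1$, so that $w_1>(d-1)u$. Write
$$D=\big(w_1-(d-1)u\big)e_1e_1^T+D'.$$
Then $\operatorname{tr}D'=du$ and $\|D'\|_2=(d-1)u$. Apply (3.7) to the first summand and (3.10) to the second:
$$\mathbb E[XDX^T]\preceq\Big(\frac{w_1-(d-1)u}{d^2-1}+\frac ud\Big)I=\Big(\frac{w_1}{d^2-1}+\frac u{d(d+1)}\Big)I .$$

*Part 3.* Now $F=0$. Let $B=\tau I+\widehat R^T\widehat R$, and define $h_i$ as in Lemma 3.4. In (3.3), choose the minimizer of $x^TBx$ of least norm, which depends on $\Omega$ only. This gives
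$$\mathcal E(Z)\le\sum_iw_ih_i=a_k+\sum_iw_it_i,\qquad t_i=h_i-\frac\tau{d-1}.$$
Let $\mathcal I=\{i:t_i>0\}$. If $\mathcal I$ is empty, we are done.

Otherwise condition on the rows of $\Omega$ outside $\mathcal I$, and restrict the remaining rows to their kernel. The result is a Gaussian matrix of size $|\mathcal I|\times(|\mathcal I|+d)$ with identity covariance. The minimization problems defining $h_i$, $i\in\mathcal I$, are unchanged by this restriction. The compression of $B$ has trace at most $(d+|\mathcal I|)\tau+\|\widehat R\|_F^2$. Apply Lemma 3.4 and take expectations. With $t_*=\max_it_i$, we obtain
$$d\,t_*+\sum_{i\in\mathcal I}t_i\le\frac{\|\widehat R\|_F^2}{d-1}.$$

Any $j$ of the weights sum to at most $(d-1)\gamma(d+j)$. Therefore
$$\sum_{i\in\mathcal I}w_it_i=\int_0^{t_*}\sum_{i:\,t_i>t}w_i\,dt\le(d-1)\gamma\Big(d\,t_*+\sum_{i\in\mathcal I}t_i\Big)\le\gamma\|\widehat R\|_F^2.\qquad∎$$

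#### 3.2.3. Lower bounds

In the extremal examples, a large mean commits $k-j$ columns of the sketch to $k-j$ dominant directions. The residual mean is then concentrated on the remaining $d+j$ columns.

**Theorem 3.6** (Optimality of the constants). *Fix $d=p-k\ge2$, a matrix $A$ with $n\ge k+p$ and $\operatorname{rank}A\ge k$, and a positive definite $C_k$.*

*(a) If $\alpha$, $\beta$ or $\gamma$ is replaced by a smaller number, the corresponding part of Theorem 3.5 fails for some mean and some positive definite $C$ with $U_k^TCU_k=C_k$.*

*(b) Keep $\Sigma_k$ and $C_k$ fixed and allow $n$ to grow. The ratio of the two sides in part 1 can be made arbitrarily close to one, with $\|L\Sigma_k\|_F^2$, $\tau$ and $\|\widehat R\|_2^2$ in any prescribed proportions.*

*Proof.* Passing to $Z_\varepsilon$ multiplies every right side in Theorem 3.5 by $\varepsilon^2$. By (3.4), it suffices to prove the assertions with $\Phi$ in place of $\mathcal E$.

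*(a)* Fix $0\le j\le k$, $\lambda\ge0$ and $\delta,t>0$. Split $\mathbb R^k=\mathbb R^j\oplus\mathbb R^{k-j}$ and $\mathbb R^p=\mathbb R^{d+j}\oplus\mathbb R^{k-j}$. Take
$$M=\begin{bmatrix}0&0\\0&tI_{k-j}\end{bmatrix},\qquad \widehat R=\begin{bmatrix}I_{d+j}&0\\0&\delta I_{k-j}\end{bmatrix},\qquad F=\frac\lambda\delta M^T,\qquad\Gamma=0,\tag{3.11}$$
and pad $\widehat R$ and $F$ with zero rows. Write $\Omega=M+G$, with $G$ partitioned like $M$.

Put $e_i=(a,b)$ and $x=(u,v/t)$. Then $\Omega x=e_i$ reads
$$G_{11}u+t^{-1}G_{12}v=a,\qquad G_{21}u+(I+t^{-1}G_{22})v=b,\tag{3.12}$$
and
$$\|f_i+\widehat Rx\|^2-\|f_i\|^2=\|u\|^2+2\lambda b^Tv+\delta^2t^{-2}\|v\|^2.$$
Let $\psi_i(t)$ be the minimum of this expression subject to (3.12). Since $\tau=0$, we have $\Phi-a_k=\sum_iw_i\,\mathbb E\psi_i(t)$.

For large $t$, the second equation in (3.12) determines $v$. What remains is a strictly convex quadratic problem in $u$ with convergent coefficients. Its limiting Hessian is $2I$, and its limiting constraint matrix $G_{11}$ has full row rank. Hence, almost surely,
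$$\psi_i(t)\to\min_{G_{11}u=a}\ \|u\|^2+2\lambda b^T(b-G_{21}u).$$

For $i\le j$, we have $b=0$. The limit is $\|G_{11}^\dagger a\|^2$, whose mean is $1/(d-1)$. For $i>j$, we have $a=0$ and $\|b\|=1$. Since $\ker G_{11}$ has dimension $d$ and is independent of $G_{21}$, the limit has the law of $2\lambda-\lambda^2\chi_d^2$.

To pass to expectations, consider the event $\|G_{22}\|_2\le t/2$. On it, $\|v\|\le2+2\|G_{21}\|_2\|u\|$, so
$$\psi_i(t)\ge-4\lambda-4\lambda^2\|G_{21}\|_2^2 .$$
This lower bound is integrable. The complementary event has probability $o(t^{-2})$, and $\psi_i(t)\ge-\lambda^2t^2/\delta^2$ always. Fatou's lemma therefore gives
$$\liminf_{t\to\infty}(\Phi-a_k)\ge\frac{s_j}{d-1}+(2\lambda-d\lambda^2)(s_k-s_j).\tag{3.13}$$

As $\delta\to0$, we have $\|\widehat R\|_F^2\to d+j$ and $\|\widehat R\|_2=1$. The constants arise from the following choices.

- Taking $j=k$ gives $\alpha$.
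- Taking $\lambda=1/d$ and $j\in\{0,1\}$ gives the two terms of $\beta$.
- Taking $\lambda=0$, so that $L=0$, and maximizing over $j$ gives $\gamma$.

Finally, replace $\Gamma=0$ by $\kappa I$, which makes $C$ positive definite. The minima in (3.3) are continuous in $R$ at $\widehat R$, because $\widehat R$ has full column rank. By Fatou's lemma, a strict violation persists for small $\kappa>0$.

*(b)* Take $M=0$, and choose $F$, $\widehat R$ and $\Gamma$ with mutually orthogonal ranges. Let $\widehat R^T\widehat R=h^2I_p$, and let $\Gamma$ be $\tau/\ell$ times a projector of rank $\ell$. The size of $F$ and the numbers $\tau,h\ge0$ are arbitrary. Since $z_i$ is the shortest solution of $\Omega x=e_i$,
$$\Phi\ge\|L\Sigma_k\|_F^2+\frac{s_k}{d-1}\,\mathbb E\lambda_{\min}(R^TR).\tag{3.14}$$
As $\ell\to\infty$, $R^TR\to(\tau+h^2)I_p$ in probability. Fatou's lemma gives $\liminf\Phi\ge a_k+\alpha h^2$. ∎

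**Remark 3.7.** If $L=0$, then $\|\widehat R\|_2\le\|\widehat Z\|_2$, with equality in the example $j=k$. So for $L=0$, $\alpha$ is also the optimal coefficient of $\|\widehat Z\|_2^2$, the measure of the mean used in [4].

The examples for $\beta$ with $j<k$ have $a_k$ much larger than the mean term. If one accepts a factor two, $\gamma$ serves for every $L$. Indeed, the proof of part 3 and $\|f_i+Rx\|^2\le2\|f_i\|^2+2\|Rx\|^2$ give $\mathcal E(Z)\le2(a_k+\gamma\|\widehat R\|_F^2)$.

In the spectral norm, the pseudoinverse already removes the dependence on $\lambda_r$.

**Proposition 3.8** (Spectral norm). *Under the assumptions of Theorem 3.5,*
$$\mathbb E\|(I-\pi(Z))A_k\|_2\le\|L\Sigma_k\|_2+\sqrt{\frac{\|\Gamma\|_2\,s_k}{d-1}}+g_{k,p}\sqrt{w_1}\,\big(\sqrt\tau+\|\widehat R\|_2\big).$$
*If $w_1=w_k$ and $n\ge k+p$, the coefficient of $\|\widehat R\|_2$ cannot be lowered.*

*Proof.* Use Lemma 3.1 with $b=\Sigma_kO_2v$ and the trial solution $x=\Omega^\dagger D^{1/2}v$, for unit vectors $v$. This gives
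$$\|(I-\pi(Z))A_k\|_2\le\|L\Sigma_k\|_2+\|R\,\Omega^\dagger D^{1/2}\|_2 .$$
Write $R=\widehat R+\Gamma^{1/2}G'$ with $G'$ standard Gaussian, and apply (2.4) conditionally on $\Omega$. The bound follows from (2.5) and $\mathbb E\|\Omega^\dagger D^{1/2}\|_F^2\le s_k/(d-1)$.

For optimality, take (3.11) with $j=k$. By Lemma 3.1, $\varepsilon^{-1}\|(I-\pi(Z_\varepsilon))A_k\|_2$ increases to $\sqrt{w_1}\|G^\dagger\|_2$. Monotone convergence completes the proof. ∎

## 4. Application to the Randomized Singular Value Decomposition

Let $G\in\mathbb R^{m\times p}$ be standard Gaussian, let $H\in\mathbb R^{m\times p}$ be fixed, and let $q\ge0$ be an integer. Consider
$$Z=(AA^T)^qA\,(H+G).$$
The matrix $H$ may be a warm start of unknown quality.

**Corollary 4.1** (Shifted test matrix). *For $p\ge k+2$, every $A$ of rank at least $k$, and every $H$,*
$$\mathcal E(Z)\le\Big(\frac{\sigma_{k+1}}{\sigma_k}\Big)^{4q}\frac k{p-k-1}\Big(\|\underline A_k\|_F^2+\frac1p\|\underline A_kH\|_F^2\Big).\tag{4.1}$$
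*For each $q$ and each prescribed value of $\|\underline A_kH\|_F/\|\underline A_k\|_F$, the supremum of the ratio of the two sides, over all dimensions and all such $A,H$, is one. For $q=0$,*
$$\mathbb E\|(I-\pi(Z))A\|_F^2\le\Big(1+\frac k{p-k-1}+\frac{k\,\|H\|_2^2}{p(p-k-1)}\Big)\|\underline A_k\|_F^2.\tag{4.2}$$
*In a bound of this form valid in all dimensions, neither the constant term nor the coefficient of $\|H\|_2^2$ can be lowered.*

*Proof.* Here $L=0$ and $w_1=\sigma_k^{-4q}$. Also,
$$\tau\le\sigma_{k+1}^{4q}\|\underline A_k\|_F^2,\qquad\|\widehat R\|_F^2\le\sigma_{k+1}^{4q}\|\underline A_kH\|_F^2 .$$
Since $s_j\le jw_1$, we have $\gamma\le kw_1/(p(d-1))$. Part 3 of Theorem 3.5 gives (4.1), and (4.2) follows.

For sharpness, take $A=\operatorname{diag}(I_k,\sigma I_\ell)$ with $0<\sigma<1$ and $\ell\ge p$. Let the first $k$ rows of $H$ vanish, and let the remaining block $H_2$ satisfy $H_2^TH_2=\eta\ell I_p$. Then
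$$\|\underline A_kH\|_F^2=\eta p\,\|\underline A_k\|_F^2,$$
with $\eta\ge0$ arbitrary. The sketch is $Z_\varepsilon$ with $\varepsilon=\sigma^{2q+1}$, $M=0$, $F=0$ and $R=H_2+G_2$, where $G_2$ is the lower block of $G$.

The right side of (4.1) equals $\varepsilon^2\ell(1+\eta)k/(d-1)$. Inequality (3.14) holds because $F=0$, and $R^TR/\ell\to(1+\eta)I_p$ in probability as $\ell\to\infty$. Letting $\sigma\to0$ and then $\ell\to\infty$ shows that the ratio tends to one.

For the constant term of (4.2), which is also covered by [5], take $\eta=0$ and use $\|(I-\pi(Z))\underline A_k\|_F^2\ge\sigma^2(\ell-p)$. For the other coefficient, take $\ell=p$, and let $\sigma\to0$ and then $\eta\to\infty$. Now $\|H\|_2^2=\eta p$ and $R^TR/(\eta p)\to I_p$. By (3.4) and (3.14), the error factor is at least $(1-o(1))\,\eta k/(d-1)$. ∎

**Remark 4.2.** The shift may be random. Suppose that $H$ is independent of $G$ and $\mathbb E[HH^T]\preceq\eta pI$. For $q=0$, conditioning on $H$ in (4.1) gives the error factor
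$$1+\frac{(1+\eta)k}{p-k-1}.$$
No independence among the entries of $H$ and no higher moments are needed.

## 5. Illustrations

The examples in this section are evaluations of the formulas, not simulations.

### 5.1. The test matrix of [4]

Take $n=m=1000$, with ten singular values equal to one, followed by $2^{-1/2},\dots,991^{-1/2}$. Let $k=15$, $p=32$ and $q=0$. Then $\|A_k\|_F\approx3.38$ and $\sqrt{a_k}\approx2.171$.

If $H$ consists of the $32$ leading right singular vectors, the term (1.2) is about $9.46$. It exceeds the trivial bound $\|A_k\|_F$, although the prior information is exact.

For every $H$ with $\|H\|_2\le1$, we have $\|\underline A_kH\|_F^2\le\sum_{i=7}^{38}1/i<1.78$. Thus (4.1) gives $\mathcal E(Z)^{1/2}\le2.183$.

### 5.2. The pseudoinverse is not sufficient

Applied directly to $Z$ with $L=0$, the structural bound [6, Theorem 9.1] corresponds to choosing $x=z_i$ in (3.3). Let $k=1$, $q=0$, $\sigma_2=1$ and $\|\underline A_1\|_F^2=2$. Take $H=\sqrt p\,(v_1+v_2)e_1^T$, where $v_1,v_2$ are the two leading right singular vectors.

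The expected structural bound is then at least $p\,\mathbb E[y^2/S^2]$, with $y\sim\mathcal N(\sqrt p,1)$ and $S=y^2+\chi^2_{p-1}$. By Fatou's lemma, its lower limit as $p\to\infty$ is at least $1/4$. In contrast, (4.1) gives $\mathcal E(Z)\le3/(p-2)$.

### 5.3. Matching second moments is not sufficient

The centered sketch $\widetilde Z\sim\mathcal N(0,C+\widehat Z\widehat Z^T/p)$ satisfies $\mathbb E[\widetilde Z\widetilde Z^T]=\mathbb E[ZZ^T]$. Consider $Z_\varepsilon$ from (3.11), with $j=1$, $F=0$ and $\delta=0$. The proof of (3.13) applies with $\lambda=0$, since then $\psi_i\ge0$. As $\varepsilon\to0$ and then $t\to\infty$,
$$\mathcal E(Z_\varepsilon)\ge\varepsilon^2\,\frac{w_1-o(1)}{d-1}.$$

The matching centered sketch has $L=0$, because $\widehat RM^T=0$. Its value of $\tau$ is $\varepsilon^2(d+1)/p$, and its weights sum to $w_1+(s_k-w_1)/(1+t^2/p)$. By (1.1),
$$\mathcal E(\widetilde Z_\varepsilon)\le\frac{d+1}p\cdot\varepsilon^2\,\frac{w_1+o(1)}{d-1}.$$
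The ratio of the two actual errors therefore has lower limit at least $p/(p-k+1)$. At fixed oversampling, this is unbounded in $k$.

## 6. Conclusions

For $p\ge k+2$ and non-singular $C_k$, the centered Frobenius bound of [4] extends to every mean at the cost of one term, quadratic in the residual mean. We found the smallest coefficient of that term in three settings, and obtained a sharp bound for the randomized SVD with a shifted test matrix.

The bounds are uniform over the dominant part of the mean. They measure the harm that a poor prior can cause, and do not quantify the gain from a good one. We have not addressed the optimality of the sine-based alternative in [4]. For the spectral error, our optimality statement covers only equal weights.
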